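# Non-deterministic approximation operators of bounded width: how many alternatives does a stable fixpoint need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-deterministic approximation fixpoint theory, an approximator may return several alternative bounds. Heyninck and Bogaerts observed that this increases precision even when the approximated operator is deterministic. We ask how many alternatives are needed, and answer the question for total stable fixpoints over finite lattices. Call a fixpoint *$k$-stable* if it is stable for some approximator of *width* at most $k$, i.e. one that returns at most $k$ alternatives on every non-total pair. We obtain three groups of results. (1) On a distributive lattice, the worst-case width needed to obtain all stable fixpoints of the ultimate non-deterministic operator is exactly the order dimension of the lattice, and the hierarchy of $k$-stable fixpoints is strict up to that number. (2) For every $k\geq 2$, some operator has no most precise approximator of width $k$. Indeed, models over $n$ atoms that each need width 2 can together need width $\Omega(n/\log n)$. (3) For normal logic programs, recognising a $k$-stable model is NEXP-complete for every fixed $k\geq2$, although it is coNP-complete both for $k=1$ and for unrestricted width. The width that a single approximator needs for all models together is NEXP-hard to approximate within $n^{\varepsilon}$, for some $\varepsilon>0$.

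## 1 Introduction

Approximation fixpoint theory (AFT) (Denecker et al. 2000) derives the semantics of a non-monotonic formalism from an operator on a lattice and an *approximator* of that operator. The choice of approximator matters, since a more precise one accepts more fixpoints as stable. Denecker et al. (2002) showed that there is a best choice, the *ultimate* approximator, which returns the tightest lower and upper bound on the values of the operator in an interval.

Non-deterministic AFT (Pelov and Truszczyński 2004; Heyninck et al. 2024) lets an approximator return *sets* of alternative bounds. It was designed for disjunctive information. Heyninck and Bogaerts (2023) constructed its ultimate approximator and found that it improves on the deterministic one even for normal logic programs: it can record that $p$ or $q$ will be derived without saying which. A normal program thus has two ultimate approximators. One returns a single lower bound, and the other may return exponentially many.

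This paper studies the range between the two. We call the number of alternatives that an approximator returns its *width*, and ask: **how wide must an approximator be in order to make a given fixpoint stable, or to make all stable fixpoints of the ultimate operator stable at once?** To our knowledge, this question has not been considered before. We answer it for total stable fixpoints over finite lattices.

In Section 3 we show that $n$ alternatives always suffice over $n$ atoms, and that each number up to $n$ is the exact requirement of some fixpoint. On distributive lattices, the order dimension takes the place of $n$. In Section 4 we show that the existence of an ultimate approximator, which holds at both ends of the range, fails in general at every bounded width $k\geq 2$. Our main results are in Section 5. One might expect the intermediate levels to be no harder than the two extremes, where checking a model of a normal program is coNP-complete. In fact the check is NEXP-complete for every fixed width $k\geq2$. Moreover, it is NEXP-hard to tell whether one approximator of width 2 suffices for all models of a program or more than $n^\varepsilon$ alternatives are needed. All proofs are in the appendix.

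## 2 Background and Preliminaries

We fix notation for logic programs (Sec. 2.1), non-deterministic approximation operators (Sec. 2.2) and the two ultimate operators (Sec. 2.3).

### 2.1 Logic Programming

A *normal program* $\mathcal P$ is a finite set of propositional rules $p\leftarrow\psi$, where $p$ is an atom and $\psi$ is a conjunction of literals. Its set of atoms is $\mathcal A_{\mathcal P}$. For $z\subseteq\mathcal A_{\mathcal P}$, the set $T_{\mathcal P}(z)$ consists of the heads of the rules whose bodies are true in $z$. The set $z$ is a *model* if $T_{\mathcal P}(z)\subseteq z$, and a *supported model* if $T_{\mathcal P}(z)=z$. Every map $O$ on a finite powerset is of the form $T_{\mathcal P}$: for each $z$ and each $p\in O(z)$, take a rule with head $p$ whose body is true only in $z$.

Disjunctive programs occur in one example only. Their operator $\mathit{IC}_{\mathcal P}$ maps $z$ to the family of sets that meet every head activated by $z$ and contain only atoms from such heads.

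### 2.2 Non-deterministic Approximation Fixpoint Theory

Throughout, $L=\langle\mathcal L,\leq\rangle$ is a finite lattice with at least two elements. A *non-deterministic operator* is a map $O:\mathcal L\to\wp(\mathcal L)\setminus\{\emptyset\}$. It is *deterministic* if its values are singletons, which we then identify with their elements. For $X,Y\subseteq\mathcal L$, we write $X\preceq^S Y$ if every member of $Y$ is above a member of $X$, and $X\preceq^H Y$ if every member of $X$ is below a member of $Y$. An element $x$ is a *pre-fixpoint* of $O$ if $O(x)\preceq^S\{x\}$.

As in Heyninck and Bogaerts (2023), approximators are defined on the *consistent* pairs $(x,y)$, those with $x\leq y$. Such a pair stands for the interval $[x,y]$ and is *total* if $x=y$. A *non-deterministic approximating operator* (ndao) *for $O$* assigns non-empty sets $\mathcal O_l(x,y),\mathcal O_u(x,y)\subseteq\mathcal L$ to each consistent pair, subject to two conditions:

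- *Exactness:* $\mathcal O_l(x,x)=\mathcal O_u(x,x)=O(x)$.
- *Monotonicity:* if $[x',y']\subseteq[x,y]$, then $\mathcal O_l(x,y)\preceq^S\mathcal O_l(x',y')$ and $\mathcal O_u(x',y')\preceq^H\mathcal O_u(x,y)$.

An ndao $\mathcal O'$ is *at least as precise* as $\mathcal O$ if $\mathcal O_l(x,y)\preceq^S\mathcal O'_l(x,y)$ and $\mathcal O'_u(x,y)\preceq^H\mathcal O_u(x,y)$ for all consistent pairs.

We consider total stable fixpoints only. Over consistent pairs, their definition reads as follows: $x$ is *stable* for $\mathcal O$ if $x\in O(x)$ and no $z<x$ satisfies $z\in\mathcal O_l(z,x)$. We write $\mathrm{ST}(\mathcal O)$ for the set of stable elements. The next lemma is a form of the correspondence between minimal fixpoints and minimal pre-fixpoints of Heyninck et al. (2024).

**Lemma 1.** *Let $\mathcal O$ be an ndao for $O$. Then $x\in\mathrm{ST}(\mathcal O)$ iff $x\in O(x)$ and $t\not\leq z$ for all $z<x$ and all $t\in\mathcal O_l(z,x)$. Consequently, if an ndao $\mathcal O'$ for $O$ is at least as precise as $\mathcal O$, then $\mathrm{ST}(\mathcal O)\subseteq\mathrm{ST}(\mathcal O')$.*

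Upper bounds play no role in this test. When constructing an ndao, we therefore specify only $\mathcal O_l(x,y)$ for $x<y$, and let $\mathcal O_u(x,y)=\{\top\}$ on these pairs.

### 2.3 Ultimate Operators

Let $O[x,y]=\bigcup_{x\leq z\leq y}O(z)$. The *ultimate ndao* is given by $\mathcal O^{\mathcal U}_l(x,y)=\mathcal O^{\mathcal U}_u(x,y)=O[x,y]$. It is the most precise ndao for $O$ (Heyninck and Bogaerts 2023, Proposition 1). We call the members of $\mathrm{ST}(\mathcal O^{\mathcal U})$ *$\mathcal U$-stable*.

For deterministic $O$, the most precise deterministic approximator is $\mathcal O^{\sf DMT}(x,y)=(\sqcap\, O[x,y],\sqcup\, O[x,y])$ (Denecker et al. 2002, Theorem 4.5).

## 3 Operators of Bounded Width

The ultimate ndao can be very large. For the program $\{a_i\leftarrow c_i;\ b_i\leftarrow\neg c_i\mid 1\le i\leq m\}$, it returns $2^m$ pairwise incomparable lower bounds on $(\emptyset,\mathcal A_{\mathcal P})$. In this section we determine how many alternatives stability requires.

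**Definition 1.** The *width* of an ndao $\mathcal O$ is the largest size of a set $\mathcal O_l(x,y)$ or $\mathcal O_u(x,y)$ with $x<y$. An element is *$k$-stable* for $O$ if it is stable for some ndao for $O$ of width at most $k$. The *width of $O$*, denoted $w(O)$, is the least width of an ndao $\mathcal O$ for $O$ with $\mathrm{ST}(\mathcal O)=\mathrm{ST}(\mathcal O^{\mathcal U})$. For a normal program, $w(\mathcal P)=w(T_{\mathcal P})$.

Total pairs are not counted, because exactness leaves no choice there. The two ends of the hierarchy are easy to identify.

**Proposition 2.** *Let $O$ be a non-deterministic operator.*

1. *An element is $k$-stable for some $k$ iff it is $\mathcal U$-stable.*
2. *An element $x$ is $\mathcal U$-stable iff it is a minimal member of $O(x)$ and a minimal pre-fixpoint of $O$. For a normal program, this means that $x$ is both a supported model and a minimal model.*
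3. *If $O$ is deterministic, the 1-stable elements are the stable elements of $\mathcal O^{\sf DMT}$.*

**Example 1.** Let $\mathcal P=\{s\leftarrow p;\ s\leftarrow\neg q;\ q\leftarrow s;\ p\leftarrow q\}$ and $x=\{p,q,s\}$. Vanbesien et al. (2022, Example 1) discuss an aggregate program with the same operator, for which $x$ is an answer set in the FLP-semantics of Faber et al. (2004). We have $T_{\mathcal P}(x)=x$ and:

| $z$ | $\emptyset$ | $\{p\}$ | $\{q\}$ | $\{s\}$ | $\{p,q\}$ | $\{p,s\}$ | $\{q,s\}$ |
|---|---|---|---|---|---|---|---|
| $T_{\mathcal P}(z)$ | $\{s\}$ | $\{s\}$ | $\{p\}$ | $\{q,s\}$ | $\{p,s\}$ | $\{q,s\}$ | $\{p,q\}$ |

The values have an empty intersection, so $x$ is not 1-stable. Now let $\mathcal O_l(z,y)$, for $z\subset y$, consist of the minimal members of $T_{\mathcal P}[z,x]$. This gives $\{\{p\},\{s\}\}$ for $z=\emptyset$, it gives $\{\{p,q\},\{q,s\}\}$ for $z=\{s\}$, and it gives a single bound otherwise. No bound is contained in its argument $z$, so $x$ is 2-stable.

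Let $d(L)$ be the largest size of an antichain of join-irreducible elements of $L$. For distributive $L$ this is the order dimension of $L$ (Dilworth 1950). For the powerset of $n$ atoms it is $n$.

**Proposition 3.** *For every non-deterministic operator $O$ on a finite lattice $L$, we have $w(O)\leq d(L)$. If $L$ is distributive and $1\leq k\leq d(L)$, then some deterministic operator on $L$ has a $k$-stable element that is stable for no ndao of width less than $k$.*

In particular, the stable semantics of the ultimate ndao of any program over $n$ atoms can be obtained with $n$ alternatives, also in the presence of disjunction and aggregates. The following example shows that no such bound holds for the semi-equilibrium semantics of Amendola et al. (2016), in the algebraic form of Heyninck and Bogaerts (2023).

**Example 2.** A consistent pair $(z,y)$ is an *HT-pair* of $\mathcal O$ if $y$ is a pre-fixpoint of $O$ and $\mathcal O_l(z,y)\preceq^S\{z\}$. The *semi-equilibrium models* are obtained by taking the componentwise minimal HT-pairs and keeping those with a minimal gap $y\setminus z$.

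Let $B=\{a_i,b_i\mid 1\le i\leq m\}$ and $\mathcal A=B\cup\{e\}$. Let $\mathcal P$ consist of the facts $a_i\vee b_i$ and the rules $p\leftarrow\neg p$ for $p\in\mathcal A$. Its only model is $\mathcal A$. Hence the HT-pairs of its ultimate ndao are the pairs $(z,\mathcal A)$ such that $z$ meets every $\{a_i,b_i\}$. Its semi-equilibrium models are the $2^m$ pairs $(z,\mathcal A)$ in which $z\subseteq B$ contains exactly one atom from each $\{a_i,b_i\}$.

Let $\mathcal O$ be any ndao for $\mathit{IC}_{\mathcal P}$ with these semi-equilibrium models. Each such $z$ belongs to $\mathit{IC}_{\mathcal P}(\mathcal A)$, so it contains some $t\in\mathcal O_l(B,\mathcal A)$. By monotonicity, $(t,\mathcal A)$ is an HT-pair, and minimality gives $t=z$. So $\mathcal O$ has width at least $2^m$.

## 4 Absence of Ultimate Operators of Bounded Width

The definition of $k$-stability allows a different ndao for each fixpoint. At the two ends of the hierarchy this freedom is not needed for deterministic operators, since $\mathcal O^{\sf DMT}$ and $\mathcal O^{\mathcal U}$ serve all fixpoints at once. In between, the difference is almost as large as Proposition 3 permits.

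**Proposition 4.** *For every $r\geq1$ there is a normal program $\mathcal P$ with $n=3r$ atoms such that all $\mathcal U$-stable models of $\mathcal P$ are 2-stable, while $K=w(\mathcal P)$ satisfies $(2K+1)\log_2K\geq r$. Thus $w(\mathcal P)=\Omega(n/\log n)$.*

The cause is monotonicity. On an interval that lies below several models, the lower bounds must refine the case distinctions made for each of these models, and independent case distinctions multiply.

**Corollary 1.** *For every $k\geq2$ there is a normal program whose operator has no most precise ndao among those of width at most $k$.*

Thus, for deterministic operators, 1 is the only bound on the width under which an ultimate approximator is guaranteed to exist.

## 5 Application to Normal Logic Programs

We now determine how hard it is to find the required width, first for one model and then for a whole program. All reductions are polynomial-time many-one reductions.

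### 5.1 Recognising $k$-stable Models

For comparison, we begin with the two ends of the hierarchy. The argument is routine, and for width 1 it is in line with the known complexity of the ultimate semantics (Denecker et al. 2002).

**Proposition 5.** *Given a normal program $\mathcal P$ and $x\subseteq\mathcal A_{\mathcal P}$, deciding whether $x$ is 1-stable is coNP-complete. So is deciding whether $x$ is $\mathcal U$-stable.*

**Proposition 6.** *For every fixed $k\geq2$, the following problems for normal programs $\mathcal P$ are NEXP-complete:*

1. *deciding whether a given $x$ is $k$-stable;*
2. *deciding whether $\mathcal P$ has a $k$-stable model;*
3. *deciding whether $w(\mathcal P)\leq k$.*

*Hardness holds even if $\mathcal A_{\mathcal P}$ is the only model of $\mathcal P$ and is $\mathcal U$-stable.*

The proof encodes an exponentially large tiling problem. For every cell there is an interval on which an ndao of width $k$ must spend all its alternatives on one tile. If the tiles chosen for two cells clash, the intersection of the two intervals requires $k^2$ alternatives. If there is no clash, $k$ alternatives suffice everywhere, because the address of a cell can be read bit by bit with two alternatives at a time.

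By the non-deterministic time hierarchy theorem, a NEXP-complete problem lies neither in NP nor in coNP. So the jump from Proposition 5 to Proposition 6 does not rest on any complexity assumption.

### 5.2 Approximating the Width of a Program

One could hope to avoid this cost by settling for an ndao that is somewhat wider than necessary. For the width of a program this does not help.

**Proposition 7.** *There is an $\varepsilon>0$ such that it is NEXP-hard to distinguish normal programs with $w(\mathcal P)\leq2$ from normal programs with $w(\mathcal P)>\max(2,|\mathcal A_{\mathcal P}|^{\varepsilon})$. This holds even if all $\mathcal U$-stable models of $\mathcal P$ are 2-stable.*

The proof combines the counting argument of Proposition 4 with the multi-prover construction of Feige (1998). Each model of the program plays the part of a prover who has been asked one question. Proposition 7 is the only result in this paper that relies on the PCP theorem and parallel repetition.

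## 6 Conclusion, in view of related work

We have measured how much non-determinism an approximator needs for total stable fixpoints over finite lattices. The amount is at most linear in the number of atoms. Fixing a bound of two or more, however, can destroy the existence of a best approximator, and raises model checking for normal programs from coNP to NEXP.

The two ends of our hierarchy are due to Denecker et al. (2002) and Heyninck and Bogaerts (2023). Pelov et al. (2007) noted that a minimal pre-fixpoint need not be stable for a deterministic approximator. Later work on non-deterministic AFT compares particular ndaos for choice programs (Heyninck 2024) and gives another account of stable revision (Killen et al. 2025). Closest in spirit are Vanbesien et al. (2025), who refine intervals by allowing several maximal elements and discuss the resulting trade-off between precision and cost. To our knowledge, none of these works treats the number of alternatives as a resource. Bounding the number of disjuncts is a familiar idea in abstract interpretation (Sankaranarayanan et al. 2006; Monniaux and Bodin 2011), as is the loss of best approximations in domains that are not lattices (Gange et al. 2013).

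A $\mathcal U$-stable model can be self-supporting, as $\{p\}$ is for $\{q\leftarrow\neg p;\ p\leftarrow p\}$. Propositions 4, 6 and 7 do not depend on such models. In the programs built for them, $T_{\mathcal P}(z)\cap x\not\subseteq z$ whenever $x$ is $\mathcal U$-stable and $z\subset x$. All these models are therefore grounded in the sense of Bogaerts et al. (2015).

We leave open whether the logarithm in Proposition 4 can be removed, and whether Proposition 7 has an analogue for the width of a single model. We have not treated three-valued stable fixpoints.

## References

- Amendola, G., Eiter, T., Fink, M., Leone, N. and Moura, J. 2016. Semi-equilibrium models for paracoherent answer set programs. *Artificial Intelligence* 234.
- Arora, S. and Barak, B. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.
- Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *JACM* 45.
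- Babai, L., Fortnow, L. and Lund, C. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1.
- Bogaerts, B., Vennekens, J. and Denecker, M. 2015. Grounded fixpoints and their applications in knowledge representation. *Artificial Intelligence* 224.
- Börger, E., Grädel, E. and Gurevich, Y. 1997. *The Classical Decision Problem*. Springer.
- de Bruijn, N. G. and Erdős, P. 1951. A colour problem for infinite graphs and a problem in the theory of relations. *Indagationes Mathematicae* 13.
- Denecker, M., Marek, V. and Truszczyński, M. 2000. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*.
- Denecker, M., Marek, V. and Truszczyński, M. 2002. Ultimate approximations in nonmonotonic knowledge representation systems. *KR*. arXiv:cs/0205014.
- Dilworth, R. P. 1950. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51.
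- Faber, W., Leone, N. and Pfeifer, G. 2004. Recursive aggregates in disjunctive logic programs: semantics and complexity. *JELIA*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *JACM* 45.
- Fortnow, L., Rompel, J. and Sipser, M. 1994. On the power of multi-prover interactive protocols. *Theoretical Computer Science* 134.
- Gange, G., Navas, J. A., Schachte, P., Søndergaard, H. and Stuckey, P. J. 2013. Abstract interpretation over non-lattice abstract domains. *SAS*.
- Heyninck, J. 2024. Operator-based semantics for choice programs: is choosing losing? arXiv:2407.21556.
- Heyninck, J., Arieli, O. and Bogaerts, B. 2024. Non-deterministic approximation fixpoint theory and its application in disjunctive logic programming. *Artificial Intelligence*. arXiv:2211.17262.
- Heyninck, J. and Bogaerts, B. 2023. Non-deterministic approximation operators: ultimate operators, semi-equilibrium semantics and aggregates. *TPLP*. arXiv:2305.10846.
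- Killen, S., You, J.-H. and Heyninck, J. 2025. An alternative theory of stable revision for nondeterministic approximation fixpoint theory and the relationships. *AAAI*.
- Monniaux, D. and Bodin, M. 2011. Modular abstractions of reactive nodes using disjunctive invariants. arXiv:1109.1905.
- Pelov, N., Denecker, M. and Bruynooghe, M. 2007. Well-founded and stable semantics of logic programs with aggregates. *TPLP* 7.
- Pelov, N. and Truszczyński, M. 2004. Semantics of disjunctive programs with monotone aggregates: an operator-based approach. *NMR*.
- Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27.
- Sankaranarayanan, S., Ivančić, F., Shlyakhter, I. and Gupta, A. 2006. Static analysis in disjunctive numerical domains. *SAS*.
- Vanbesien, L., Bogaerts, B. and Denecker, M. 2025. Approximation fixpoint theory with refined approximation spaces. arXiv:2506.16294.
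- Vanbesien, L., Bruynooghe, M. and Denecker, M. 2022. Analyzing semantics of aggregate answer set programming using approximation fixpoint theory. *TPLP*. arXiv:2104.14789.

## Appendix A. Proofs of the Results

### Proof of Lemma 1

The stated condition clearly implies stability. Conversely, suppose that some $z<x$ has a $t\in\mathcal O_l(z,x)$ with $t\leq z$, and choose such a $z$ minimal. Since $[z,x]\subseteq[t,x]$, some member of $\mathcal O_l(t,x)$ is below $t$. Minimality gives $t=z$. So $z\in\mathcal O_l(z,x)$, and $x$ is not stable.

For the last claim, if a member of $\mathcal O'_l(z,x)$ is below $z$, then so is a member of $\mathcal O_l(z,x)$. ∎

### Proof of Proposition 2

Items 1 and 3 follow from the last claim of Lemma 1 and Section 2.3. For item 3, note that the ndaos of width 1 for a deterministic operator are exactly its deterministic approximators.

For item 2, let $x\in O(x)$. By Lemma 1, $x$ fails to be $\mathcal U$-stable iff there are $t\leq z\leq z'\leq x$ with $z<x$ and $t\in O(z')$. We may take $z=t$. With $z'=x$, such a $t$ exists iff $x$ is not minimal in $O(x)$. With $z'<x$, such a $t$ exists iff $z'$ is a pre-fixpoint. ∎

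### Proof of Proposition 3

*Upper bound.* For $z\neq\top$, let $N(z)$ be the set of minimal members of $\{t\mid t\not\leq z\}$. It is a non-empty antichain. All elements strictly below a $t\in N(z)$ are below $z$, so their join is not $t$. Hence the members of $N(z)$ are join-irreducible, and $|N(z)|\leq d(L)$. For $z<y$, define
$$\mathcal O_l(z,y)=\begin{cases}N(z)&\text{if } y\leq x \text{ for some }\mathcal U\text{-stable }x,\\ \{\bot\}&\text{otherwise.}\end{cases}$$

To check monotonicity, let $[z',y']\subseteq[z,y]$ with $z<y$. Only the case where $y\leq x$ for a $\mathcal U$-stable $x$ needs an argument. It suffices to show that no member of $\mathcal O_l(z',y')$ is below $z$.

- If $z'<y'$, then $\mathcal O_l(z',y')=N(z')$, and the claim follows from $z\leq z'$.
- If $z'=y'$, then $\mathcal O_l(z',y')=O(z')\subseteq\mathcal O^{\mathcal U}_l(z,x)$, and the claim follows from Lemma 1.

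By Lemma 1, every $\mathcal U$-stable element is stable for $\mathcal O$. By Proposition 2, no other element is.

*Strictness.* By Birkhoff's representation theorem, we may take $L$ to be the lattice of down-sets of its poset of join-irreducibles. Choose an antichain $j_1,\dots,j_k$ in this poset. Let ${\downarrow}j_i$ be the down-set generated by $j_i$, and let $x=\bigcup_i{\downarrow}j_i$. Define $O(x\setminus\{j_i\})={\downarrow}j_i$ for each $i$, and $O(z)=x$ for all other $z$.

Put $\mathcal O_l(z,y)=\{{\downarrow}j_i\mid j_i\notin z\}$ for $z\subset y\subseteq x$, and $\mathcal O_l(z,y)=\{\emptyset\}$ on the other non-total pairs. The former set is non-empty and shrinks as $z$ grows. Its members are contained in $x$, and it contains ${\downarrow}j_i$ whenever $z\subseteq x\setminus\{j_i\}$. So we have an ndao for $O$ of width at most $k$, and $x$ is stable for it by Lemma 1.

Conversely, let $x$ be stable for an ndao $\mathcal O'$ for $O$, and let $z_0=x\setminus\{j_1,\dots,j_k\}$. For each $i$, monotonicity gives a $t_i\in\mathcal O'_l(z_0,x)$ with $t_i\subseteq{\downarrow}j_i$. By Lemma 1, $t_i\not\subseteq z_0$, which forces $t_i={\downarrow}j_i$. So $\mathcal O'$ has width at least $k$. ∎

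### Proof of Proposition 4 and Corollary 1

We first describe a class of operators that will also be used for Proposition 7. A *frame* $F=(\mathcal A,C,M,Z)$ consists of:

- a finite set of atoms $\mathcal A$ and a non-empty subset $C$;
- a non-empty antichain $M$ of proper subsets of $\mathcal A$, all of which contain $C$;
- a family $Z$ of subsets of $\mathcal A$, none of which contains $C$.

It determines the deterministic operator
$$O_F(z)=\begin{cases}z&\text{if }z\in M,\\ C\setminus z&\text{if }z\in Z,\\ \mathcal A&\text{otherwise.}\end{cases}$$
The pre-fixpoints of $O_F$ are $\mathcal A$ and the members of $M$. By Proposition 2, $M$ is the set of $\mathcal U$-stable elements.

**Lemma 8.** *Let $M'\subseteq M$, and choose atoms $c^0(x),c^1(x)\in C$ for each $x\in M'$. Put $t^b(y)=\{c^b(x)\mid x\in M',\ y\subseteq x\}$. If every $z\in Z$ is disjoint from $t^0(z)$ or from $t^1(z)$, then some ndao $\mathcal O$ for $O_F$ of width at most 2 has $M'\subseteq\mathrm{ST}(\mathcal O)$.*

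*Proof.* Let $v\subset y$. If $[v,y]$ misses $Z$, put $\mathcal O_l(v,y)=\{\bigcap O_F[v,y]\}$. Otherwise put
$$\mathcal O_l(v,y)=\{t^b(y)\mid b\in\{0,1\},\ t^b(y)\cap z=\emptyset\text{ for some }z\in Z\cap[v,y]\}.$$
Note that $y'\subseteq y$ implies $t^b(y)\subseteq t^b(y')$. By the hypothesis, it follows that for each $z\in Z\cap[v,y]$, some member of $\mathcal O_l(v,y)$ is contained in $C\setminus z=O_F(z)$. In particular, $\mathcal O_l(v,y)\ne\emptyset$.

For monotonicity, let $[v',y']\subseteq[v,y]$.

- If $[v,y]$ misses $Z$, both lower bounds are intersections of values, and the claim is clear.
- If $[v,y]$ meets $Z$ and $[v',y']$ does not, the lower bound at $(v',y')$ contains $C$. Hence it contains every member of $\mathcal O_l(v,y)$.
- If both intervals meet $Z$, the case $v'=y'$ was treated above. For $v'\subset y'$, let $t^b(y')\in\mathcal O_l(v',y')$ with witness $z$. The same $z$ shows that the subset $t^b(y)$ belongs to $\mathcal O_l(v,y)$.

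Finally, let $x\in M'$ and $v\subset x$. If $[v,x]$ misses $Z$, then $\mathcal O_l(v,x)=\{x\}$, as $M$ is an antichain. Otherwise every member of $\mathcal O_l(v,x)$ is non-empty and disjoint from $v$. So $x$ is stable by Lemma 1. ∎

If $x\in M$ is stable for an ndao $\mathcal O$ of width at most $K$, the members of $\mathcal O_l(\emptyset,x)$ are non-empty by Lemma 1. So some set of at most $K$ atoms meets all of them. We call such a set a *hitting set for $x$*.

**Lemma 9.** *Let $C$ be partitioned into sets $C^b_\sigma$, for $\sigma\in\{1,\dots,r\}$ and $b\in\{0,1\}$, and put $C_\sigma=C^0_\sigma\cup C^1_\sigma$. Let $x_1,\dots,x_r\in M$ be stable for an ndao $\mathcal O$ for $O_F$ of width at most $K$, with hitting sets $H_1,\dots,H_r$. Suppose that for every non-empty $S\subseteq\{1,\dots,r\}$ and every $\beta:S\to\{0,1\}$ there is a set $z_\beta\subseteq\bigcap_{\sigma\in S}x_\sigma$ with*
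$$O_F(z_\beta)\subseteq\bigcup_{\sigma\in S}C_\sigma\qquad\text{and}\qquad O_F(z_\beta)\cap H_\sigma\cap C_\sigma^{1-\beta(\sigma)}=\emptyset\ \text{ for all }\sigma\in S.$$
*Then $r\leq(2K+1)\log_2K$.*

*Proof.* Draw an arc from $\sigma$ to $\tau\neq\sigma$ if $H_\sigma$ meets $C_\tau$. All out-degrees are at most $K$, so every non-empty induced subgraph has a vertex with at most $2K$ neighbours. The graph is therefore $(2K+1)$-colourable, as observed by de Bruijn and Erdős (1951). Take an independent set $S$ with $|S|\geq r/(2K+1)$.

Let $y=\bigcap_{\sigma\in S}x_\sigma$. It contains $C$, so the pair $(\emptyset,y)$ is not total. For each $\beta:S\to\{0,1\}$, monotonicity gives a $t_\beta\in\mathcal O_l(\emptyset,y)$ with $t_\beta\subseteq O_F(z_\beta)$.

Fix $\sigma\in S$. By monotonicity, $t_\beta$ contains a member of $\mathcal O_l(\emptyset,x_\sigma)$, so $t_\beta\cap H_\sigma\neq\emptyset$. Since $t_\beta\subseteq\bigcup_{\tau\in S}C_\tau$ and $S$ is independent, this intersection lies in $C_\sigma$. By the hypothesis, it then lies in $C_\sigma^{\beta(\sigma)}$. Thus $t_\beta$ determines $\beta$, and $2^{|S|}\leq K$. ∎

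To prove the proposition, take atoms $e_\sigma,c^0_\sigma,c^1_\sigma$ for $1\leq\sigma\leq r$, and let $C^b_\sigma=\{c^b_\sigma\}$. Let $M$ consist of the sets $x_\sigma=\mathcal A\setminus\{e_\sigma\}$. Let $Z$ consist of the sets
$$z_\beta=\mathcal A\setminus\{e_\sigma,\,c_\sigma^{\beta(\sigma)}\mid\sigma\in S\},$$
for all non-empty $S\subseteq\{1,\dots,r\}$ and all $\beta:S\to\{0,1\}$. Then $O_F(z_\beta)=\{c_\sigma^{\beta(\sigma)}\mid\sigma\in S\}$, and $z_\beta\subseteq x_\sigma$ iff $\sigma\in S$. Let $\mathcal P$ be a normal program with $T_{\mathcal P}=O_F$.

Lemma 8, with $M'=\{x_\sigma\}$ and $c^b(x_\sigma)=c^b_\sigma$, shows that each $x_\sigma$ is 2-stable. If an ndao of width $K$ makes all $x_\sigma$ stable, then the hypothesis of Lemma 9 holds for any choice of hitting sets. This gives the bound.

For Corollary 1, choose $r>(2k+1)\log_2k$. By Lemma 1, a most precise ndao of width at most $k$ would make every 2-stable model stable. This contradicts the bound. ∎

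### Proof of Proposition 5

By Proposition 2, $x$ is not $\mathcal U$-stable iff $T_{\mathcal P}(x)\neq x$ or some $z\subset x$ is a model. By Proposition 2 and Lemma 1, $x$ is not 1-stable iff $T_{\mathcal P}(x)\neq x$ or there is a $z\subset x$ such that every atom $p\notin z$ has a $z_p\in[z,x]$ with $p\notin T_{\mathcal P}(z_p)$. Both conditions are in NP.

For hardness, let $\psi_1\vee\dots\vee\psi_m$ be a DNF over $p_1,\dots,p_n$. Take a new atom $q$ and all rules $q\leftarrow\psi_j$ and $p_i\leftarrow q$. Let $x$ be the set of all atoms. If the DNF is a tautology, then $\bigcap T_{\mathcal P}[z,x]$ always contains $q$, and equals $x$ when $q\in z$. So $x$ is 1-stable, and hence $\mathcal U$-stable. Otherwise a falsifying assignment is a model strictly below $x$, and $x$ is neither. ∎

### Proof of Proposition 6

*Membership.* Let $n=|\mathcal A_{\mathcal P}|$. Guess the table of $\mathcal O_l$ on the $3^n$ consistent pairs, with at most $k$ sets per pair. Exactness and monotonicity can be checked in time exponential in the input size. The sets $\mathrm{ST}(\mathcal O)$ and $\mathrm{ST}(\mathcal O^{\mathcal U})$ can be computed within the same bound.

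For hardness we build a program whose only model is the set $\mathcal A$ of all its atoms, and in which $\mathcal A$ is supported. For such a program, with $x=\mathcal A$, the three problems coincide. We use the following observation.

**Lemma 10.** *From a CNF $\Phi$ and a normal program $\mathcal P_0$ over $\mathcal A$, one can compute in polynomial time a normal program $\mathcal P$ with $T_{\mathcal P}(z)=T_{\mathcal P_0}(z)$ if $z\models\Phi$, and $T_{\mathcal P}(z)=\mathcal A$ otherwise.*

*Proof.* For each atom $p\in\mathcal A$ and each clause of $\Phi$, add to $\mathcal P_0$ a rule with head $p$ whose body states that the clause is false. ∎

*The tiling problem.* An instance consists of a non-empty finite set $\Sigma$ of tiles, relations $R_h,R_v\subseteq\Sigma^2$, a number $m\geq1$ in unary, and a word $s_0\dots s_{h-1}$ over $\Sigma$ with $h\leq2^m$. A solution assigns tiles to the cells of the torus $\mathbb Z_{2^m}\times\mathbb Z_{2^m}$. Horizontal neighbours must satisfy $R_h$, vertical neighbours must satisfy $R_v$, and cell $(i,0)$ must receive $s_i$ for $i<h$. Deciding whether a solution exists is NEXP-complete (see Börger et al. 1997, Section 6.1).

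We code cells in binary by words $u\in\{0,1\}^{2m}$. For cells $u,u'$ and tiles $s,s'$, call $(u,s,u',s')$ *forbidden* if one of the following holds:

- $u=u'$ and $s\neq s'$;
- $u'$ is the right neighbour of $u$ and $(s,s')\notin R_h$;
- $u'$ is the upper neighbour of $u$ and $(s,s')\notin R_v$;
- $u$ is a cell $(i,0)$ with $i<h$ and $s\neq s_i$.

A solution exists iff there are maps $f_1,f_2$ from cells to tiles such that no quadruple $(u,f_1(u),u',f_2(u'))$ is forbidden. Indeed, the first condition forces $f_1=f_2$.

*The operator.* For $\sigma\in\{1,2\}$, take a *marker* $e_\sigma$ and atoms $a^0_{\sigma,i},a^1_{\sigma,i}$ for $1\leq i\leq2m$. Let $G$ be the set of all these atoms, markers included. For a binary word $u$ of length at most $2m$, put
$$\langle u\rangle_\sigma=\{e_\sigma\}\cup\{a^{u_i}_{\sigma,i}\mid 1\le i\leq|u|\}.$$
For $\sigma\in\{1,2\}$ and $s\in\Sigma$, take a *block* $C_{\sigma,s}=\{c^j_{\sigma,s}\mid j\in\mathbb Z_k\}$ of $k$ *label atoms*. Let $\mathcal A$ consist of $G$ and all label atoms. Two kinds of subsets of $\mathcal A$ are called *active*.

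- *Choice points.* For each $\sigma$, each cell $u$ and each $\alpha:\Sigma\to\mathbb Z_k$:
$$z=\langle u\rangle_\sigma\cup\{c^{\alpha(s)}_{\sigma,s}\mid s\in\Sigma\},\qquad O(z)=\langle u\rangle_\sigma\cup\{c^{\alpha(s)+1}_{\sigma,s}\mid s\in\Sigma\}.$$
- *Conflict points.* For each forbidden $(u,s,u',s')$ and all $j,j'\in\mathbb Z_k$:
$$z=\langle u\rangle_1\cup\langle u'\rangle_2\cup\{c^j_{1,s},c^{j'}_{2,s'}\},\qquad O(z)=\big(\mathcal A\setminus(C_{1,s}\cup C_{2,s'})\big)\cup\{c^{j+1}_{1,s},c^{j'+1}_{2,s'}\}.$$

For every other $z$, let $O(z)=\mathcal A$. Since $k\geq2$, we have:

> (∗) If $z$ is active, then $O(z)$ contains label atoms, and none of them belongs to $z$.

So $\mathcal A$ is the only pre-fixpoint of $O$, and it is a fixpoint.

*The program.* On active sets, $O$ agrees with the operator of the program $\mathcal P_0$ that consists of the rules
$$g\leftarrow g,\qquad g\leftarrow e_1\wedge e_2,\qquad c^{j+1}_{\sigma,s}\leftarrow c^j_{\sigma,s},\qquad c^j_{\sigma,s}\leftarrow e_1\wedge e_2\wedge\bigwedge_{i\in\mathbb Z_k}\neg c^i_{\sigma,s}$$
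for all $g\in G$ and all $\sigma,s,j$. By Lemma 10, it remains to define the active sets by a CNF of polynomial size. A disjunction of a bounded number of CNFs can be multiplied out in polynomial time, so we may treat the kinds of active sets separately.

The choice points for a fixed $\sigma$ are defined by unit clauses and exactly-one constraints. So are the sets that have the shape of a conflict point. For the latter we also require, for all $s,s',j,j'$, that $c^j_{1,s}\wedge c^{j'}_{2,s'}$ implies that $(u,s,u',s')$ is forbidden. For fixed $s,s'$, the conclusion is a disjunction of at most four conditions on $u,u'$. Each has a short CNF:

- Equality is expressed bit by bit.
- Adding 1 modulo $2^m$ flips a bit if all lower bits are 1, and preserves it if some lower bit is 0.
- Membership in an explicit list of words is expressed by excluding each prefix-minimal word that is not a prefix of a listed word.

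We thus obtain in polynomial time a normal program $\mathcal P$ with $T_{\mathcal P}=O$.

*If $\mathcal A$ is $k$-stable, a solution exists.* Let $\mathcal A$ be stable for an ndao $\mathcal O$ of width at most $k$. Fix $\sigma$ and a cell $u$. By Lemma 1, we can pick from each member of $\mathcal O_l(\langle u\rangle_\sigma,\mathcal A)$ an atom outside $\langle u\rangle_\sigma$. Let $H$ be the set of picked atoms, so that $|H|\leq k$.

For every $\alpha$, the value of the corresponding choice point contains a member of $\mathcal O_l(\langle u\rangle_\sigma,\mathcal A)$. So $H$ meets $\{c^{\alpha(s)+1}_{\sigma,s}\mid s\in\Sigma\}$. If every block $C_{\sigma,s}$ had an atom outside $H$, this would fail for some $\alpha$. Hence $H$ contains a block $C_{\sigma,s}$, and equals it because $|H|\le k$. Put $f_\sigma(u)=s$. Every member of $\mathcal O_l(\langle u\rangle_\sigma,\mathcal A)$ then meets $C_{\sigma,f_\sigma(u)}$.

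Suppose that $(u,s,u',s')$ is forbidden, where $s=f_1(u)$ and $s'=f_2(u')$. Let $v=\langle u\rangle_1\cup\langle u'\rangle_2$. By monotonicity, every member of $\mathcal O_l(v,\mathcal A)$ meets both $C_{1,s}$ and $C_{2,s'}$. For each pair $(j,j')$, some member is contained in the value of the corresponding conflict point. This member meets the two blocks in exactly $c^{j+1}_{1,s}$ and $c^{j'+1}_{2,s'}$. So $\mathcal O_l(v,\mathcal A)$ has at least $k^2>k$ members, a contradiction.

*If a solution exists, $\mathcal A$ is $k$-stable.* Let $f_1,f_2$ avoid all forbidden quadruples. Call $v$ *live* if it is a subset of an active set. A live set contains at most one of $a^0_{\sigma,i}$ and $a^1_{\sigma,i}$. So if it contains $e_\sigma$, there is a unique longest word $u$ with $\langle u\rangle_\sigma\subseteq v$. For live $v$, define a family $B(v)$ of at most $k$ sets by four cases.

1. If $v$ contains no marker, $B(v)=\{\{e_1\},\{e_2\}\}$.
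2. If $e_\sigma$ is the only marker in $v$ and the longest word $u$ has $|u|<2m$, then $B(v)=\{\langle u0\rangle_\sigma,\langle u1\rangle_\sigma\}$.
3. If $e_\sigma$ is the only marker in $v$ and the longest word $u$ has $|u|=2m$, then $B(v)=\{\langle u\rangle_\sigma\cup\{c^j_{\sigma,f_\sigma(u)}\}\mid j\in\mathbb Z_k\}$.
4. If $v$ contains both markers, $B(v)=\{G\cup\Lambda^j(v)\mid j\in\mathbb Z_k\}$, where
$$\Lambda^j(v)=\{c^j_{\sigma,f_\sigma(u)}\mid\sigma\in\{1,2\},\ |u|=2m,\ \langle u\rangle_\sigma\subseteq v\}.$$

**Claim A.** *If $v\subseteq v'$ are live, then $B(v)\preceq^SB(v')$.*

We follow the cases for $v$.

1. Every member of $B(v')$ contains a marker.
2. If $v'$ has both markers, the members of $B(v')$ contain $G$. Otherwise, either $B(v')=B(v)$, or the longest word of $v'$ begins with $ub$ for a bit $b$. In the latter case, all members of $B(v')$ contain $\langle ub\rangle_\sigma$.
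3. Either $B(v')=B(v)$, or $v'$ has both markers and $c^j_{\sigma,f_\sigma(u)}\in\Lambda^j(v')$ for every $j$.
4. We have $\Lambda^j(v)\subseteq\Lambda^j(v')$.

**Claim B.** *If $z$ is active, then $O(z)$ contains a member of $B(z)$.*

A choice point falls under case 3, and its value contains $\langle u\rangle_\sigma$ and meets $C_{\sigma,f_\sigma(u)}$. A conflict point for $(u,s,u',s')$ falls under case 4, and its value contains $G$. Since $(s,s')\neq(f_1(u),f_2(u'))$, its value contains one of the blocks $C_{1,f_1(u)}$ and $C_{2,f_2(u')}$ entirely, and it meets the other. So it contains $\Lambda^j(z)$ for some $j$.

Now define
$$A(v)=\begin{cases}\{t\in B(v)\mid t\subseteq O(z)\text{ for some active }z\supseteq v\}&\text{if }v\text{ is live},\\ \{\mathcal A\}&\text{otherwise},\end{cases}$$
and let $\mathcal O_l(v,y)=A(v)$ for $v\subset y$.

By Claims A and B, $A(v)\preceq^S\{O(z)\}$ for every active $z\supseteq v$. In particular, $A(v)$ is never empty. The same relation then holds for inactive $z$, where $O(z)=\mathcal A$.

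Next, let $v\subseteq v'$. If $v'$ is not live, then $A(v)\preceq^SA(v')$ is trivial. If $v'$ is live, so is $v$. By Claim A, each $t'\in A(v')$ contains some $t\in B(v)$, and the active set that witnesses $t'\in A(v')$ also witnesses $t\in A(v)$. Hence $\mathcal O$ is an ndao for $O$ of width at most $k$.

It remains to show that $t\not\subseteq v$ for $v\subset\mathcal A$ and $t\in A(v)$. This is immediate if $v$ is not live, and in cases 1 and 2. In case 3, the label atom of $t$ lies in $O(z)$ for an active $z\supseteq v$, so it is outside $v$ by (∗). In case 4, $G\subseteq t$ and no live set contains $G$. By Lemma 1, $\mathcal A$ is stable for $\mathcal O$. ∎

### Proof of Proposition 7

Fix a NEXP-complete language. We use the following known result. It is obtained from $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$ (Babai et al. 1991; Arora et al. 1998; see Arora and Barak 2009, Chapter 11), the conversion of a PCP into a two-prover game (Fortnow et al. 1994), and the parallel repetition theorem (Raz 1998).

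> There are a finite alphabet $\Gamma$, a constant $0<\gamma<1$ and a polynomial-time verifier with the following properties. Given an input of length $N$ and a string $\rho\in\{0,1\}^m$, where $m\geq 1$ is polynomial in $N$, the verifier computes questions $q_1(\rho),q_2(\rho)\in\{0,1\}^m$ and a set $V(\rho)\subseteq\Gamma^2$ of accepted answers.
>
> (a) For a yes-instance, there are $g_1,g_2:\{0,1\}^m\to\Gamma$ with $(g_1(q_1(\rho)),g_2(q_2(\rho)))\in V(\rho)$ for all $\rho$.
>
> (b) For a no-instance, let $\ell\geq1$, let $g_1,g_2:(\{0,1\}^m)^\ell\to\Gamma^\ell$ be arbitrary, and draw $\rho_1,\dots,\rho_\ell$ uniformly and independently. Let $s=g_1(q_1(\rho_1),\dots,q_1(\rho_\ell))$ and $s'=g_2(q_2(\rho_1),\dots,q_2(\rho_\ell))$. Then the probability that $(s_i,s'_i)\in V(\rho_i)$ for all $i$ is at most $\gamma^\ell$.

*Many provers.* This step follows Feige (1998). Fix an integer $\kappa\geq17$ with $2^8\gamma^{\kappa/8}<1$. For an input of length $N\geq2$, put
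$$h=\lceil\log_2N\rceil,\qquad K=2^h,\qquad r=K^3,\qquad \ell=\kappa h,\qquad \Sigma=\Gamma^\ell.$$
The numbers $K$, $r$, $2^\ell$ and $|\Sigma|$ are polynomial in $N$, and $r>(2K+1)\log_2K$.

A Hamming ball of radius $\ell/4$ in $\{1,2\}^\ell$ has at most $2^{0.82\ell}$ elements, and $2^{0.18\ell}\geq r$. So we can greedily choose, in polynomial time, words $\omega_1,\dots,\omega_r\in\{1,2\}^\ell$ at pairwise distance at least $\ell/4$.

For $\bar\rho=(\rho_1,\dots,\rho_\ell)$, the question to prover $\sigma$ is
$$u_\sigma(\bar\rho)=\big(q_{\omega_\sigma(i)}(\rho_i)\big)_{i\leq\ell}\in\{0,1\}^{m\ell}.$$
For $\sigma\neq\tau$ and $s,s'\in\Sigma$, say that $(\sigma,s)$ and $(\tau,s')$ *agree on $\bar\rho$* if both of the following hold:

- $(s_i,s'_i)\in V(\rho_i)$ whenever $(\omega_\sigma(i),\omega_\tau(i))=(1,2)$;
- $(s'_i,s_i)\in V(\rho_i)$ whenever $(\omega_\sigma(i),\omega_\tau(i))=(2,1)$.

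**Lemma 11.** *For a yes-instance, there are maps $f_\sigma:\{0,1\}^{m\ell}\to\Sigma$ such that, for every $\bar\rho$, the pairs $(\sigma,f_\sigma(u_\sigma(\bar\rho)))$ pairwise agree on $\bar\rho$.*

*For a no-instance, let sets $I_\sigma(u)\subseteq\Sigma$ of size at most $K$ be given for all $\sigma$ and $u$. Then there is a $\bar\rho$ on which no $(\sigma,s)$ and $(\tau,s')$ with $\sigma\neq\tau$, $s\in I_\sigma(u_\sigma(\bar\rho))$ and $s'\in I_\tau(u_\tau(\bar\rho))$ agree.*

*Proof.* For a yes-instance, let $f_\sigma$ apply $g_{\omega_\sigma(i)}$ in coordinate $i$.

For a no-instance, pad each $I_\sigma(u)$ arbitrarily to a list of length $K$. Fix $\sigma\neq\tau$ and one list position for each of them. This gives two maps from questions to $\Sigma$. After exchanging $\sigma$ and $\tau$ if necessary, there is a set $J$ of at least $\ell/8$ coordinates $i$ with $(\omega_\sigma(i),\omega_\tau(i))=(1,2)$.

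Once the $\rho_i$ with $i\notin J$ are fixed, the two maps, restricted to $J$, are strategies as in (b) for $|J|$ repetitions. So their answers agree with probability at most $\gamma^{\ell/8}$. The union bound over all provers and list positions is at most $r^2K^2\gamma^{\ell/8}=(2^8\gamma^{\kappa/8})^h<1$. ∎

*The frame.* Let $G$ consist of atoms $a^b_{\sigma,i}$, and let $C$ consist of atoms $c^b_{\sigma,s}$, for $b\in\{0,1\}$, $1\le\sigma\leq r$, $1\le i\leq m\ell$ and $s\in\Sigma$. Put $C^b_\sigma=\{c^b_{\sigma,s}\mid s\in\Sigma\}$ and $C_\sigma=C^0_\sigma\cup C^1_\sigma$. For $u\in\{0,1\}^{m\ell}$, put $\langle u\rangle_\sigma=\{a^{u_i}_{\sigma,i}\mid 1\le i\leq m\ell\}$.

Call a triple $(\bar\rho,S,D)$ *admissible* if $\emptyset\neq S\subseteq\{1,\dots,r\}$, $D\subseteq\bigcup_{\sigma\in S}C_\sigma$, and:

- (i) for all $\sigma\in S$ and $s\in\Sigma$, the set $D$ contains $c^0_{\sigma,s}$ or $c^1_{\sigma,s}$;
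- (ii) for distinct $\sigma,\tau\in S$, if $c^0_{\sigma,s}\notin D$ and $c^1_{\tau,s'}\notin D$, then $(\sigma,s)$ and $(\tau,s')$ do not agree on $\bar\rho$.

The *trace* of an admissible triple is the set
$$(G\cup C)\setminus\Big(D\cup\bigcup_{\sigma\in S}\langle u_\sigma(\bar\rho)\rangle_\sigma\Big).$$
Being a trace is an NP property. By the Cook–Levin construction, we can compute in polynomial time a CNF over $\mathcal A=G\cup C\cup W$, with new atoms $W$, such that the restrictions of its models to $G\cup C$ are exactly the traces. Let $Z$ be its set of models. Let $M$ consist of the sets $x_{\sigma,u}=\mathcal A\setminus\langle u\rangle_\sigma$, for all $\sigma$ and all $u\in\{0,1\}^{m\ell}$.

The members of $M$ have equal size and contain $C$. By (i), no member of $Z$ contains $C$. So $F=(\mathcal A,C,M,Z)$ is a frame. If $z\in Z$ restricts to the trace of $(\bar\rho,S,D)$, then
$$O_F(z)=D,\qquad\text{and}\qquad z\subseteq x_{\sigma,u}\ \text{ iff }\ \sigma\in S\text{ and }u=u_\sigma(\bar\rho).\tag{†}$$

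*The program.* The family $M$ also has a CNF of polynomial size. It states that:

- all atoms of $C\cup W$ are true, and some atom of $G$ is false;
- no two false atoms of $G$ have different indices $\sigma$;
- $a^0_{\sigma,i}$ and $a^1_{\sigma,i}$ are never both false;
- if $a^b_{\sigma,i}$ is false, then for every $i'$ one of $a^0_{\sigma,i'}$ and $a^1_{\sigma,i'}$ is false.

Multiplying out gives a CNF for $M\cup Z$. On $M\cup Z$, the operator $O_F$ agrees with that of the rules $c\leftarrow\neg c$ for $c\in C$ and $p\leftarrow p\wedge\bigwedge C$ for $p\in\mathcal A$. By Lemma 10, we obtain in polynomial time a normal program $\mathcal P$ with $T_{\mathcal P}=O_F$.

*Every $\mathcal U$-stable model is 2-stable.* Apply Lemma 8 with $M'=\{x_{\sigma,u}\}$ and $c^b(x_{\sigma,u})=c^b_{\sigma,s}$, for an arbitrary $s\in\Sigma$. Its hypothesis follows from (†) and (i).

*Yes-instances.* Take the maps $f_\sigma$ of Lemma 11. We apply Lemma 8 with $M'=M$ and $c^b(x_{\sigma,u})=c^b_{\sigma,f_\sigma(u)}$. Let $z\in Z$ restrict to the trace of $(\bar\rho,S,D)$, and write $s_\sigma=f_\sigma(u_\sigma(\bar\rho))$. By (†), $t^b(z)=\{c^b_{\sigma,s_\sigma}\mid\sigma\in S\}$.

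If $z$ met both $t^0(z)$ and $t^1(z)$, there would be $\sigma,\tau\in S$ with $c^0_{\sigma,s_\sigma}\notin D$ and $c^1_{\tau,s_\tau}\notin D$. For $\sigma=\tau$ this contradicts (i). For $\sigma\neq\tau$ it contradicts (ii), since the two answers agree. Hence $w(\mathcal P)\leq2$.

*No-instances.* Suppose that an ndao of width at most $K$ makes all of $M$ stable. Choose a hitting set $H_{\sigma,u}$ for each $x_{\sigma,u}$, and let
$$I_\sigma(u)=\{s\in\Sigma\mid c^0_{\sigma,s}\in H_{\sigma,u}\text{ or }c^1_{\sigma,s}\in H_{\sigma,u}\}.$$
These sets have size at most $K$. Take $\bar\rho$ as in Lemma 11, and write $x_\sigma$, $H_\sigma$ and $I_\sigma$ for the objects that belong to the question $u_\sigma(\bar\rho)$. For a non-empty $S\subseteq\{1,\dots,r\}$ and $\beta:S\to\{0,1\}$, put
$$D=\bigcup_{\sigma\in S}\Big(C_\sigma\setminus\{c^{1-\beta(\sigma)}_{\sigma,s}\mid s\in I_\sigma\}\Big).$$
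The triple $(\bar\rho,S,D)$ satisfies (i) by construction, and (ii) by the choice of $\bar\rho$. Let $z_\beta\in Z$ restrict to its trace. By (†), $z_\beta\subseteq\bigcap_{\sigma\in S}x_\sigma$ and $O_F(z_\beta)=D$. By the definition of $I_\sigma$, we have $D\cap H_\sigma\cap C_\sigma^{1-\beta(\sigma)}=\emptyset$ for all $\sigma\in S$. Lemma 9 now gives $r\leq(2K+1)\log_2K$, contrary to the choice of $r$.

Thus $w(\mathcal P)>K\geq N\geq2$ for every no-instance. Since $|\mathcal A_{\mathcal P}|\leq N^c$ for a constant $c$, the proposition holds with $\varepsilon=1/c$. ∎
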